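# How Many Distances Does Split-Based Clustering Need? Tight Bounds beyond Well-Clusterable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split of a partition is the smallest distance between two clusters, and its RSD is the ratio of the split to the largest cluster diameter. Yang et al. showed that both quantities can be maximized with $O(n\ell)$ distance evaluations when the optimal RSD exceeds one. Here $n$ is the number of instances and $\ell$ is the number of labeled instances, or the number of clusters if there are no labels. They left open what can be guaranteed otherwise. This paper answers the question for algorithms that access a metric only through distance evaluations. First, for $\ell\le n/4$ and labeled sets of equal size, approximating either criterion within a factor $\alpha\ge1$ requires $\Omega(n\ell+n^2/\alpha)$ evaluations. This holds for randomized algorithms, even on high-dimensional Euclidean data whose optimal RSD is at least one. Second, a deterministic algorithm matches the bound on every metric, up to an absolute constant. The best ratio attainable with $O(n\ell)$ evaluations is therefore $\Theta(n/\ell)$.

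## 1. Introduction

A good clustering has clusters that are narrow and far apart. The diameter measures the first property and the split measures the second. Their ratio, the RSD, is also known as Dunn's index [2].

The general algorithms for the split and the RSD inspect all pairs of instances. Single linkage maximizes the split [3]. Wang and Chen [4] maximize the RSD in $O(n^3)$ time, exactly for two clusters and within a factor of two for more. In contrast, Gonzalez's farthest-point clustering (*FPC*) [5] approximates the optimal diameter of $k$ clusters within a factor of two from only $O(nk)$ distances.

Data $X$ are *well-clusterable* if their optimal RSD satisfies $\mathrm{RSD}_{\mathrm{opt}}(X)>1$. Ackerman and Ben-David [6] clustered such data optimally in $O(n^2\log n)$ time. Yang et al. [1] proved that *FPC* already does so, and that their nearest neighbor-based algorithm (*NNC*) does the same when some instances are labeled. They asked how *FPC* behaves when $\mathrm{RSD}_{\mathrm{opt}}(X)\le1$, where they had no guarantee for the split or the RSD.

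A small example shows that neither *FPC* nor *NNC* has such a guarantee. The main question is whether a different algorithm can do better at a similar cost, and we determine the whole trade-off. Suppose that $k\ge2$, that $\ell\le n/4$, and that the labeled sets, if any, have equal size. For either criterion and every $\alpha\ge1$, the number of distance evaluations necessary and sufficient for an $\alpha$-approximation is

$$\Theta\!\left(n\ell+\frac{n^2}{\alpha}\right).\tag{1}$$

The lower bound holds under the promise $\mathrm{RSD}_{\mathrm{opt}}(X)\ge1$. Thus, if "$>1$" is replaced by "$\ge1$" in the theorems of [1], the best ratio achievable with $O(n\ell)$ evaluations jumps from $1$ to $\Theta(n/\ell)$. The upper bound, which is the harder half, needs no promise. Its count of evaluations has no logarithmic factor and does not depend on the range of the distances.

The closest earlier work in this model is that of Indyk [7], who proved lower bounds for approximating closest pairs, matchings, and minimum spanning trees. Bounds of order $nk$ are known for $k$-median [8] and for clustering with same-cluster queries [9]. Our lower bound uses two ideas from this literature: hiding short links in an otherwise uniform metric, and reducing to equality tests. Xu and Yang [10] recently gave a tight quadratic bound for exact cardinality-constrained diameter partitioning with arbitrary weights.

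Known subquadratic methods for related problems use stability assumptions [11] or Euclidean coordinates [12, 13]. We know of no earlier trade-off of the form (1) for the split or the RSD. Our algorithm combines ball growing [14], filtering by the triangle inequality [15], and the Hardy–Littlewood maximal inequality [16].

Section 2 fixes the model. Section 3 proves the lower bounds, Section 4 gives the matching algorithm, and Section 5 concludes.

## 2. Notations and Preliminary

The following notations are used throughout.

- $(X,d)$: a metric space of $n$ distinct instances, to be divided into $k$ clusters, where $2\le k<n$.
- $B(x,r)$: the set $\{y\in X: d(x,y)\le r\}$.
- $S_1,\dots,S_k$: the disjoint, nonempty labeled sets in the semisupervised case.
- $\ell$: the number $\sum_i|S_i|$ in the semisupervised case, and $k$ in the unsupervised case.

**Definition 1.** A partition of $X$ is *feasible* if it has exactly $k$ nonempty clusters and, in the semisupervised case, its $i$th cluster contains $S_i$ for every $i$.

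**Definition 2.** The split $s(P)$ of a partition $P$ is the least distance between instances in different clusters. Its diameter $d(P)$ is the greatest distance between instances in the same cluster. Over feasible partitions, the *max-min split problem* maximizes $s(P)$, and the *max-RSD problem* maximizes $s(P)/d(P)$. The optimum of the latter is $\mathrm{RSD}_{\mathrm{opt}}(X)$. An *$\alpha$-approximation* is a feasible partition whose value is at least $1/\alpha$ times the optimum.

**Definition 3.** A partition into any number of parts is *$\varepsilon$-separated* if instances in different parts are more than $\varepsilon$ apart. A set is *$h$-connected* if any two of its instances are joined by a sequence within the set whose steps have length at most $h$.

If $h<s(P)$, every $h$-connected set lies inside one cluster of $P$.

An algorithm receives the names of the instances, the number $k$, and the labeled sets. It may adaptively *evaluate* distances $d(x,y)$ and store the answers. Its cost is its worst-case number of evaluations.

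Both algorithms of [1] work in this model. *FPC* starts from a random instance and repeatedly selects the instance farthest from those already selected. After $k$ selections it assigns every instance to the nearest selected one. *NNC* assigns an unlabeled instance $x$ to the class $i$ that minimizes $\max_{y\in S_i}d(x,y)$.

## 3. Almost Well-Clusterable Data: The Lower Bounds

### 3.1. The Algorithms FPC and NNC

**Proposition 4.** *For $k=2$, the approximation ratios of FPC and NNC are unbounded for both criteria, even on the real line and with optimal RSD arbitrarily close to one. For FPC this holds with probability at least $1-3/n$ over the starting instance.*

*Proof.* Let $\gamma>0$ be small. Take $n-3$ instances in $[-\gamma,0]$, one of them at $0$, together with $1-\gamma$, $1+\gamma$, and $2$. Separating the last three from the others gives split $1-\gamma$ and diameter $1+\gamma$.

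If *FPC* starts in $[-\gamma,0]$, it next selects $2$ and cuts between $1-\gamma$ and $1+\gamma$. So does *NNC* with $S_1=\{0\}$ and $S_2=\{2\}$. This partition has split $2\gamma$ and diameter at least $1-\gamma$. Let $\gamma\to0$. □

### 3.2. Arbitrary Algorithms

Suppose that $N$ items receive independent, uniformly random colors $c(x)$ from a set of $m$ colors. A *test* asks whether $c(x)$ is a specified color, or whether $c(x)=c(y)$ for two different items.

Initially all items are *hidden*. After each test, we *reveal* the color of every hidden item involved in it if the answer was yes, or if that item has now taken part in at least $m/4$ tests. The *history* consists of the answers and the revealed colors.

**Lemma 5.** *Suppose that a deterministic algorithm makes at most $Nm/100$ tests.*

*(a) Given the history at any time and the colors of all other items, the color of a hidden item is uniform on a set of at least $3m/4$ colors.*

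*(b) The expected number of revealed items is at most $N/9$.*

*Proof.* (a) The colorings that produce a history are exactly those that agree with its answers and revealed colors. A hidden item has taken part in fewer than $m/4$ tests, all negative. Once the other colors are fixed, each of these tests excludes at most one color.

(b) Put $q=Nm/100$. By (a), a test involving a hidden item is positive with conditional probability at most $4/(3m)$, and it reveals at most two items. At most $8q/m$ items take part in $m/4$ or more tests. The expectation is therefore at most $8q/(3m)+8q/m=32N/300<N/9$. □

**Theorem 6.** *Let $n\ge24$, $k\ge2$, $\alpha\ge1$, and $\ell=kb\le n/4$, where $b=|S_i|$ for all $i$ in the semisupervised case and $b=1$ in the unsupervised case. Consider a randomized algorithm for the max-min split problem or the max-RSD problem that makes at most*

$$\frac{n}{400}\max\left\{\ell,\ \frac{n}{12\alpha}\right\}\tag{2}$$

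*evaluations. There are Euclidean data $X$ with $\mathrm{RSD}_{\mathrm{opt}}(X)\ge1$ on which it returns an $\alpha$-approximation with probability less than $1/3$. If $b\ge2$ or $n\ge12k\alpha$, these data have $\mathrm{RSD}_{\mathrm{opt}}(X)=1$.*

*Proof.* (a) *The construction.* Put

$$H=\lceil2\alpha\rceil\le3\alpha,\qquad \theta=\frac{\pi}{2H}<\frac{\sqrt2}{\alpha},\qquad g=\left\lfloor\frac{n}{4kH}\right\rfloor.$$

Class $i$ has $b+g$ *tips* $e_{i,1},\dots,e_{i,b+g}$. The tips of all classes together are orthonormal, and their number is

$$m=k(b+g)\ge\max\{\ell,\ n/(12\alpha)\}.$$

In the semisupervised case, let $S_i=\{e_{i,1},\dots,e_{i,b}\}$. For each $j>b$, join $e_{i,1}$ to $e_{i,j}$ by an arc of instances

$$\cos(h\theta)\,e_{i,1}+\sin(h\theta)\,e_{i,j},\qquad h=1,\dots,H-1.$$

The tips and arcs contain $kb+kgH\le n/2$ instances. The remaining $N\ge n/2$ instances are *free*. Each free instance $x$ independently picks a uniformly random tip $c(x)$ and is placed at

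$$\cos\theta\; c(x)+\sin\theta\; f_x,$$

where the $f_x$ are orthonormal and orthogonal to all tips.

Let $P^*$ be the partition whose $i$th cluster consists of the tips and arcs of class $i$ and the free instances that picked those tips.

(b) *Only $P^*$ is an $\alpha$-approximation.* All instances are unit vectors with nonnegative inner products, and different clusters of $P^*$ are orthogonal. Hence $s(P^*)=\sqrt2$ and $d(P^*)\le\sqrt2$. Equality holds in the latter when $b+g\ge2$, and so whenever $b\ge2$ or $n\ge12k\alpha$.

Let $P\ne P^*$ be feasible. Since both have $k$ clusters, $P$ does not refine $P^*$, so $d(P)=\sqrt2$. Consecutive instances along an arc, including its end tips, are less than $\theta$ apart, as are a free instance and its tip. If $P$ separated no such pair, feasibility would put each cluster of $P^*$ inside a cluster of $P$, forcing $P=P^*$. Therefore

$$s(P)<\theta<s(P^*)/\alpha,\qquad s(P)/d(P)<1/\alpha .$$

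(c) *Finding $P^*$ is expensive.* By averaging over the random choices of the algorithm [17], it suffices to consider a deterministic algorithm on this random input. Regard the tips as colors. One test determines the distance from a free instance to a tip or to another free instance. Two tests determine its distance to an instance on an arc. All other distances are fixed. By (2), the algorithm can be simulated with at most $nm/200\le Nm/100$ tests.

By Lemma 5(b) and Markov's inequality, more than $N/2$ items are revealed with probability at most $2/9$. Otherwise at least six items remain hidden. The output is determined by the history, and it equals $P^*$ only if each hidden item has the class that the output prescribes for it.

By Lemma 5(a), each hidden item has that class with probability at most $(m/k)/(3m/4)\le2/3$, even given all other colors. The success probability is thus at most $2/9+(2/3)^6<1/3$. □

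Taking $b=1$ and $g=0$ in this proof gives well-clusterable data that require $\Omega(nk)$ evaluations. So *FPC*, and *NNC* with one label per class, have optimal cost in the regime treated in [1].

The hard data must have high dimension. In $\mathbb R^p$, the $O(np)$ distances to an affine basis of $X$ determine all the others.

### 3.3. Recognizing Poorly Clusterable Data

Metric learning is proposed in [1] for data whose optimal RSD is far below one. Recognizing such data is also expensive.

**Theorem 7.** *In the unsupervised case, let $k\ge2$, $\alpha\ge1$, and $n\ge24k\alpha$. Distinguishing $\mathrm{RSD}_{\mathrm{opt}}(X)=1$ from $\mathrm{RSD}_{\mathrm{opt}}(X)<1/\alpha$ with error probability at most $1/3$ requires more than $n^2/(9600\alpha)$ evaluations, even for Euclidean data.*

*Proof.* Keep $H$, $\theta$, and $g$ as above, so that $g\ge2$. Build $n$ instances $X_0$ with $b=1$ and only $k-1$ classes. There are $m=(k-1)(g+1)\ge\max\{k+1,\ n/(24\alpha)\}$ tips. Every partition into $k$ clusters puts two tips together and cuts some class. Hence $\mathrm{RSD}_{\mathrm{opt}}(X_0)<\theta/\sqrt2<1/\alpha$.

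Obtain $X_1$ by moving one uniformly random free instance $x$ to $f_x$. Making $x$ a cluster of its own gives split $\sqrt2$, and every feasible partition still has diameter $\sqrt2$. Thus $\mathrm{RSD}_{\mathrm{opt}}(X_1)=1$.

Fix the random choices of an algorithm that makes at most $n^2/(9600\alpha)$ evaluations. Its run on $X_0$ uses at most $Nm/100$ tests, so $x$ remains hidden with probability at least $8/9$. In that event every evaluated distance from $x$ equals $\sqrt2$, and the run on $X_1$ is identical. The two acceptance probabilities differ by at most $1/9$, whereas the error bound requires a difference of at least $1/3$. □

## 4. Arbitrary Data: A Matching Algorithm

To guarantee a split, an algorithm must rule out every short pair across a cluster boundary while evaluating few pairs. We place boundaries on spheres that have few instances near them, at all widths simultaneously. A search around a boundary instance is then cheap, and its cost can be charged to the instances that it finds.

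### 4.1. Thin Radii

**Definition 8.** For $z\in X$ and $w>0$, a number $r\in[w,2w]$ is a *$w$-thin radius* of $z$ if

$$\bigl|\{y\in X:|d(z,y)-r|\le t\}\bigr|\le \frac{6nt}{w}\qquad\text{for all }t>0.\tag{3}$$

The next lemma is a discrete form of the maximal inequality [16].

**Lemma 9.** *A $w$-thin radius always exists. It can be found in $O(n)$ time from the sorted distances to $z$.*

*Proof.* Let $v_1\le\dots\le v_n$ be these distances, and let $h=w/(3n)$. Define $u_1=v_1$, $u_j=\max\{v_j,u_{j-1}+h\}$, and $I_j=[u_j,u_j+h]$. These intervals have disjoint interiors.

If $r$ lies in none of them, induction on $j$ shows that $I_j\subseteq[v_j,r)$ whenever $v_j\le r$. Hence at most $t/h$ distances lie in $[r-t,r]$. The mirror-image construction gives $n$ more intervals, and avoiding them gives the same bound for $[r,r+t]$.

The $2n$ intervals have total length $2w/3$, so some $r\in[w,2w]$ avoids them all. A scan finds it. □

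### 4.2. Separated Partitions at Many Scales

The subroutine *SEP* (Algorithm 1) receives:

- *anchors* $a_1,\dots,a_k\in X$, with covering radius $\sigma=\max_x\min_i d(x,a_i)$;
- a set $T\subseteq X$ containing the anchors;
- an integer $L\ge4$;
- finitely many *scales* $\varepsilon\le\sigma/L$, each four times the previous one.

It maintains a set $Z$ of *pivots*, whose distances to all instances are known, and a set $A\supseteq Z$ of *absorbed* instances. Both sets only grow, even from one scale to the next. The set $U$ holds the instances still available at the current scale. To *absorb* an instance is to put it in $A$ and remove it from $U$.

```text
Algorithm: SEP
Z ← T;  A ← T;  evaluate all distances from T;  start an empty queue;
for each i, choose a σ-thin radius R_i of a_i;
V_i ← {x : i is the least index with d(x,a_i) ≤ R_i};
for each scale ε, in increasing order (one round)
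    U ← X − A;
    Expand(z) for every z in Z;  then Drain;
    while some x in U ∩ V_i, for some i, has d(x,a_i) > R_i − ε
        remove x from U;  K ← Probe(x,a_i,R_i);
        if K = FAIL then Promote(x);  Drain;
        else remove K from U and call K an island of this round;
    end while
    record the partition Q_ε defined below;
end for

Expand(z):
    choose an (Lε)-thin radius r of z;  absorb U ∩ B(z,r);
    queue (x,z,r) for each x just absorbed with d(z,x) > r − ε;

Probe(x,z,r):
    for t = 1,...,L
        evaluate d(x,y) for all y in U with |d(z,y) − r| ≤ (t+1)ε;
        if no y in U has (t−1)ε < d(x,y) ≤ tε then
            return {x} ∪ (U ∩ B(x,(t−1)ε));
    end for
    return FAIL;

Promote(x):
    add x to Z and A;  evaluate all distances from x;  Expand(x);

Drain:
    while the queue is not empty
        remove an entry (x,z,r);  K ← Probe(x,z,r);
        if K = FAIL then Promote(x) else absorb K;
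    end while
```

**Algorithm 1:** The subroutine *SEP*.

Every call of Probe has $r-\varepsilon<d(z,x)\le r$. By the triangle inequality,

$$B(x,t\varepsilon)\subseteq\{y:|d(z,y)-r|\le(t+1)\varepsilon\}.\tag{4}$$

The evaluations made by Probe therefore suffice for its test and its return value.

The partition $Q_\varepsilon$ is defined at the end of a round. *Link* two pivots if their distance is at most $7L\varepsilon$, and attach every instance of $A$ to a nearest pivot. A *group* consists of the instances attached to one connected component of the link graph. The parts of $Q_\varepsilon$ are the groups, the islands of this round, and the nonempty sets $U\cap V_i$.

**Lemma 10.** *Over all rounds together, SEP promotes at most $n/L$ instances and makes at most $n|T|+29n^2/L$ evaluations.*

*Proof.* (a) *Failed probes.* If a probe at $x$ fails, then $U\cap B(x,L\varepsilon)$ has at least $L$ instances, and the ensuing Expand absorbs them all. Since $A$ only grows, there are at most $n/L$ promotions. A failed probe and its promotion evaluate only distances from $x$, so these steps cost at most $n^2/L$ in total.

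(b) *Successful probes from the queue.* A probe that returns $K$ at step $t$ has found $t-1$ nonempty shells, so $|K|\ge t$. By (3), it costs at most

$$\frac{6n(t+1)\varepsilon}{L\varepsilon}\le\frac{12n|K|}{L}.$$

These sets $K$ are disjoint over the entire run. Indeed, an instance is queued only when Expand absorbs it, and the other members of $K$ are absorbed immediately after the probe without being queued. The total cost is at most $12n^2/L$.

(c) *Islands.* In the same way, an island $K$ costs at most $12n|K|\varepsilon/\sigma$. The islands of one round are disjoint, so they cost at most $12n^2\varepsilon/\sigma$ together. The scales sum to at most $4\sigma/(3L)$, giving a total of at most $16n^2/L$.

Initialization costs at most $n|T|$. No other step needs a new distance. □

**Lemma 11.** *For every scale $\varepsilon$, the following hold.*

*(a) $Q_\varepsilon$ is $\varepsilon$-separated.*

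*(b) Every group is $7L\varepsilon$-connected. Every other part has diameter at most $4\sigma$ and is disjoint from $T$.*

*(c) If the members of $T$ are pairwise more than $14L\varepsilon$ apart, there are at least $|T|-n/L$ groups.*

*Proof.* An instance absorbed by Expand is within $2L\varepsilon$ of a pivot. An instance absorbed after a successful probe is within $L\varepsilon$ of an instance absorbed by Expand. Earlier rounds have smaller scales, so throughout the round

$$\text{every instance of }A\text{ is within }3L\varepsilon\text{ of a pivot}.\tag{5}$$

Call an instance outside $U$ *settled* if no instance of $U$ is within $\varepsilon$ of it. During a round $U$ only shrinks, so a settled instance stays settled. We claim that all instances outside $U$ are settled after every Drain and after the creation of every island. There are four cases.

1. An instance that is in $A$ when the round starts is within $3L\varepsilon/4$ of a pivot $z$. This follows from (5) for the previous round, or from $A=Z$ in the first round. Since $L\ge4$, its $\varepsilon$-ball lies in $B(z,L\varepsilon)$, so the initial Expand of $z$ settles it.
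2. An instance absorbed by Expand but not queued has its $\varepsilon$-ball inside the ball just removed from $U$.
3. If a probe at $x$ returns $K$ at step $t$, then removing $K$ leaves $U\cap B(x,t\varepsilon)$ empty. Since $K\subseteq B(x,(t-1)\varepsilon)$, all of $K$ is settled.
4. A promoted instance is settled by its own Expand.

Every queued instance falls under case 3 or 4 before Drain ends. This proves the claim.

(a) Just before the iteration that creates an island, the island lies in $U$ and everything outside $U$ is settled. Just after it, the island itself is settled. Thus an island is more than $\varepsilon$ away from all other instances. The claim also separates $A$ from the final set $U$.

If $x\in U\cap V_i$ and $y\in U\cap V_j$ at the end of the round, with $i<j$, then $d(x,a_i)\le R_i-\varepsilon$ and $d(y,a_i)>R_i$. Hence $d(x,y)>\varepsilon$.

Finally, let $x,y\in A$ with $d(x,y)\le\varepsilon$. By (5), their pivots are within $6L\varepsilon+\varepsilon\le7L\varepsilon$ of each other, so $x$ and $y$ are in the same group.

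(b) The first statement follows from (5) and the definition of links. An island has diameter at most $2L\varepsilon\le2\sigma$, and $V_i$ has diameter at most $2R_i\le4\sigma$. Also $T\subseteq A$.

(c) No two members of $T$ are linked, and each promoted pivot is linked to at most one of them. By Lemma 10, at least $|T|-n/L$ members of $T$ are isolated in the link graph. □

### 4.3. Unsupervised and Semisupervised Learning

Algorithm 2 turns the partitions $Q_\varepsilon$ into feasible candidates.

**Algorithm 2:** Thin-boundary clustering (*TBC*), with an integer parameter $L\ge4$.

1. In the unsupervised case, let $T$ be the first $\min\{n,k+\lceil n/L\rceil\}$ instances selected by the farthest-point rule, and take the first $k$ as anchors. Let $\delta$ be the least distance between anchors.

   In the semisupervised case, let $T=\bigcup_iS_i$ and choose any anchors $a_i\in S_i$. Let $\delta$ be the least distance between differently labeled instances.

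2. Compute the covering radius $\sigma$ of the anchors. If $\delta>4\sigma$, stop. The only candidate is then the partition $P_0$ that assigns every instance to a nearest anchor.

3. Run *SEP* with the scales $\delta/(14L\cdot4^j)$ for $j=1,\dots,J$, where $J=\lceil\log_4n\rceil$. All of them are at most $\sigma/L$.

4. Discard $Q_\varepsilon$ if it has fewer than $k$ parts or if some part contains two different labels.

5. In each remaining $Q_\varepsilon$, assign every part containing label $i$ to $a_i$. Assign every other part $C$ to an anchor minimizing $\max_{x\in C}d(x,a_i)$. Let $\Delta_\varepsilon$ be the largest distance from an instance to the anchor of its part.

6. Merge the parts assigned to the same anchor. While there are fewer than $k$ clusters, detach one part from a cluster containing several parts. The result is the candidate $P_\varepsilon$.

Detaching is needed only in the unsupervised case. Each $P_\varepsilon$ is feasible, and Lemma 11(a) and the triangle inequality give

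$$s(P_\varepsilon)>\varepsilon,\qquad d(P_\varepsilon)\le2\Delta_\varepsilon.\tag{6}$$

The next theorem compares this list of $O(\log n)$ candidates with every feasible partition.

**Theorem 12.** *On every metric, TBC makes at most $n(\ell+1)+30n^2/L$ evaluations. If it stops in Step 2, then $P_0$ is optimal for both criteria. Otherwise, for every feasible partition $P^*$, some candidate $P_\varepsilon$ satisfies*

$$\varepsilon\ge\frac{s(P^*)}{56L},\qquad \Delta_\varepsilon\le5\,d(P^*).\tag{7}$$

*Proof.* Outside *SEP*, only distances from $T$ are used. Since $|T|\le\ell+1+n/L$, the cost follows from Lemma 10.

(a) *Two facts about a feasible partition $P$.* First,

$$d(P)\ge\sigma.\tag{8}$$

In the unsupervised case, the anchors and an instance farthest from them are $k+1$ instances at pairwise distance at least $\sigma$. This also gives $\delta\ge\sigma$ in that case. In the semisupervised case, (8) holds because every instance shares a cluster with an anchor.

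Second, suppose that $s(P)>\sigma$. Then every instance shares a cluster with its nearest anchor. Since there are $k$ nonempty clusters, each contains exactly one anchor, and $P=P_0$.

(b) *The case $\delta>4\sigma$.* An instance of $S_i$ is within $\sigma$ of some anchor, which must be $a_i$. So $P_0$ is feasible, and

$$s(P_0)\ge\delta-2\sigma>2\sigma\ge d(P_0).$$

By (a), every other feasible partition has split at most $\sigma$ and RSD at most one. Hence $P_0$ is optimal for both criteria.

(c) *Choosing a scale when $\delta\le4\sigma$.* Write $s^*=s(P^*)$ and $D^*=d(P^*)$. We have $s^*\le\delta$. This is immediate in the semisupervised case. In the unsupervised case, (a) shows that either $s^*\le\sigma\le\delta$ or $P^*$ separates all the anchors.

Let $j\in\{1,\dots,J\}$ be least with $\delta/4^j<s^*$, and take $j=J$ if there is no such index. Put $\varepsilon=\delta/(14L\cdot4^j)$. In either event $\delta/4^{j-1}\ge s^*$, so $\varepsilon\ge s^*/(56L)$. By Lemma 11(b), one of the following holds:

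- **(i)** $14L\varepsilon<s^*$, and every group lies in one cluster of $P^*$.
- **(ii)** $j=J$, and every group has diameter at most $7L\varepsilon(n-1)<\delta/2$.

(d) *This scale is not discarded.* In the semisupervised case, all labeled instances lie in groups. Under either (i) or (ii), no group contains two different labels. In particular, there are at least $k$ groups.

In the unsupervised case under (ii), the anchors lie in $k$ different groups. Under (i), let $\mu=\max_x\min_{z\in T}d(x,z)$.

- If $\mu<s^*$, every cluster of $P^*$ contains a member of $T$, and hence a group. So there are at least $k$ groups.
- If $\mu\ge s^*$, then $T\ne X$, so $|T|=k+\lceil n/L\rceil$. The farthest-point rule makes the members of $T$ pairwise at least $\mu>14L\varepsilon$ apart. Lemma 11(c) gives at least $k$ groups.

(e) *The diameter.* A group has diameter at most $D^*$ under (i), and less than $2\sigma$ under (ii). By Lemma 11(b) and (8), every part therefore has diameter at most $4D^*$.

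A part with label $i$ contains an instance within $D^*$ of $a_i$. Any other part contains an instance within $\sigma\le D^*$ of some anchor. Step 5 thus gives $\Delta_\varepsilon\le5D^*$. □

**Theorem 13.** *For every $\alpha\ge1$, the unsupervised and semisupervised max-min split and max-RSD problems have deterministic $\alpha$-approximation algorithms that make $O(n\ell+n^2/\alpha)$ evaluations on every metric. For $\alpha\ge2240$, they run in $O((n\ell+n^2/\alpha)\log n)$ time, with evaluations and arithmetic operations at unit cost.*

*Proof.* If $\alpha<2240$, evaluate all distances and search exhaustively. Otherwise run *TBC* with $L=\lfloor\alpha/560\rfloor\ge4$, and return $P_0$ if it stops in Step 2.

In the remaining case, for the split, return the candidate with the largest $\varepsilon$. For the RSD, return the candidate with the largest $\varepsilon/(2\Delta_\varepsilon)$. Applying (6) and (7) to an optimal partition bounds the two approximation ratios by $56L$ and $560L$, respectively.

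For the running time, there are $O(\ell+n/L)$ pivots, and the distances from each are sorted once. Apart from the probes, each of the $O(\log n)$ rounds and its candidate take $O(n)$ time per pivot. A probe scans the band in (4) along the sorted list of $z$ and keeps the evaluated distances in a heap. This takes $O(\log n)$ time per instance of the band. The proof of Lemma 10 bounds the total size of these bands by $O(n^2/L)$. □

For $\alpha\ge2240$, the same run also estimates $\mathrm{RSD}_{\mathrm{opt}}(X)$ within a factor $\alpha$. The estimate is the largest value of $\varepsilon/(2\Delta_\varepsilon)$. If the run stops in Step 2, the optimum lies between $\delta/(4\sigma)$ and $\delta/\sigma$, and we report the former. For smaller $\alpha$, all distances can be evaluated. So Theorem 7 is tight as well.

Theorems 6 and 13 together give the result stated in (1).

**Corollary 14.** *Let $n\ge24$, $k\ge2$, and $\ell\le n/4$, with labeled sets of equal size in the semisupervised case. For either criterion and every $\alpha\ge1$, an $\alpha$-approximation takes $\Theta(n\ell+n^2/\alpha)$ distance evaluations, for both deterministic and bounded-error randomized algorithms. The same holds under the promise $\mathrm{RSD}_{\mathrm{opt}}(X)\ge\rho$, for any $\rho\le1$. In particular, the best ratio attainable with $O(n\ell)$ evaluations is $\Theta(n/\ell)$.*

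## 5. Conclusion

For algorithms that see the data only through distances, the hypothesis $\mathrm{RSD}_{\mathrm{opt}}(X)>1$ of Yang et al. cannot be relaxed to $\mathrm{RSD}_{\mathrm{opt}}(X)\ge1$. Under the weaker hypothesis, every constant-factor approximation of the split or the RSD needs quadratically many evaluations, and labeling up to a quarter of the instances does not reduce this order. The $n^2$ term can be reduced only in proportion to the loss in quality, and *TBC* attains that trade-off on every metric.

The constants have not been optimized. The lower bounds do not cover algorithms that compute with coordinates, such as the metric learning models of [1]. The best trade-off between running time and approximation ratio for those algorithms is not settled here.
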